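\documentclass[12pt]{amsart}
\usepackage{amssymb,mathtools}
\allowdisplaybreaks

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{notation}[theorem]{Notation}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\bC}{\mathbb{C}}
\newcommand{\bR}{\mathbb{R}}
\newcommand{\bE}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\Psa}{\mathcal{P}_{\mathrm{sa}}}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\diag}{diag}

\begin{document}

\title[The Fr\'echet Representation for One and Two Matrices]{On the Fr\'echet Representation of Limiting Covariances: Sharpness for One Random Matrix and Failure for Two}
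\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Diaz and Mingo showed that, under a Poincar\'e-type inequality in the supremum norm, a norm bound, and convergence of moments, the limiting covariance of the linear statistics of a self-adjoint random matrix is a Fr\'echet integral of the derivatives of the test functions. We show that the corresponding statement for two matrices, with the cyclic gradient $\cD$ in place of the derivative, is false. For every $K>1$ we construct pairs of self-adjoint random contractions with Gaussian fluctuations and $\Var(\Tr p)\le K\|\cD p\|^2$ for all self-adjoint polynomials $p$. We also construct polynomials $p_1,p_2,\ldots$ with $\sum_j|\cD p_j|^2\le1$ whose centered traces converge to independent standard Gaussians. A Fr\'echet representation would force their limiting variances to be summable.

The same construction shows that the Banach space of cyclic gradients in two variables contains a complemented copy of every real Banach space with a basis. For one matrix, we answer a question of Diaz and Mingo: the Fr\'echet integrals that occur are exactly the symmetric positive semidefinite ones, and some of them are not given by a measure.
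\end{abstract}

\maketitle

\section{Introduction}

For many random matrix ensembles, the trace of a smooth function of the matrix has fluctuations of order one, and these fluctuations are asymptotically Gaussian; see, e.g., \cite{DS,Johansson}. Second-order free probability \cite{MS,MSS} describes this phenomenon for several matrices at once. To a sequence of tuples $X_N=(X_{N,1},\ldots,X_{N,d})$ of self-adjoint $N\times N$ random matrices it attaches the functionals
\begin{equation}\label{eq:limits}
\begin{aligned}
\varphi(p)&=\lim_{N\to\infty}\frac1N\bE(\Tr p(X_N)),\\
\rho(p,q)&=\lim_{N\to\infty}\Cov(\Tr p(X_N),\Tr q(X_N)),
\end{aligned}
\end{equation}
where $p$ and $q$ are non-commutative polynomials. These functionals turn the algebra of polynomials into a second-order non-commutative probability space.

Diaz and Mingo \cite{DM} found an analytic description of $\rho$ for $d=1$. They assume that the limits \eqref{eq:limits} exist (A0), that $N^8\,\mathbb{P}(\|X_N\|>M)\to0$ for some $M$ (A1), and that $\Var(\Tr f(X_N))\le K\|f'\|_\infty^2$ for all $f\in C^1(\bR)$ (A2). They conclude \cite[Theorem~6]{DM} that
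\begin{equation}\label{eq:DM}
\rho(f,g)=\int_{-M}^M\int_{-M}^M f'(x)g'(y)\dd u(x,y)
\end{equation}
for some $u$ of bounded Fr\'echet variation. Equivalently, $\rho$ is a bounded bilinear functional on the $C^*$-algebra $C([-M,M])$, composed with differentiation.

In this paper we examine two possible improvements of \eqref{eq:DM}. The first is to extend it to several matrices, where the algebra is no longer commutative. This case is not treated in \cite{DM}, but the hypotheses and the conclusion have direct counterparts. The derivative of $\Tr p$ is Voiculescu's cyclic gradient $\cD p$ \cite{Voiculescu,MaiSpeicher}, and $C([-M,M])$ becomes the universal $C^*$-algebra of $d$ self-adjoint elements of norm at most $M$. The resulting representation is valid for independent GUE matrices.

Our main result, Theorem~\ref{thm:two}, shows that it does not follow from the hypotheses once $d\ge2$. The contrast with one matrix can be stated in terms of variances alone. For one matrix, Grothendieck's theorem \cite[\S5]{Pisier12} gives
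\begin{equation*}
\sum_j (f_j')^2\le1\quad\Longrightarrow\quad\sum_j\rho(f_j,f_j)\le\frac{\pi}{2}K
\end{equation*}
for real $f_j$. For two matrices and any $K>1$, we obtain an infinite sequence with $\sum_j|\cD p_j|^2\le1$ and $\rho(p_j,p_j)=1$ for every $j$. The underlying reason is Theorem~\ref{thm:universal}. The derivatives in one variable fill out $C([-M,M])$, whereas the cyclic gradients in two variables form a Banach space in which every real Banach space with a basis has a complemented copy.

The second possible improvement is to obtain more regularity for $u$ when $d=1$. Diaz and Mingo ask which functions $u$ can occur \cite[\S7, Q1]{DM}. Theorem~\ref{thm:one} shows that symmetry and positivity are the only restrictions. In particular, Fr\'echet variation cannot be replaced by ordinary (Vitali) variation.

The closest earlier results that we know of belong to Banach space theory. Kislyakov \cite{Kislyakov} proved that $C^1$ of the two-dimensional torus is not isomorphic to a quotient of a space of continuous functions. This indicates that the proof of \eqref{eq:DM} is tied to one variable, but it does not by itself produce a covariance without a representation. Godefroy and Ozawa \cite{GO}, building on Godefroy and Kalton \cite{GK}, showed that each separable Banach space is complemented in the Lipschitz-free space of a suitable compact convex set. That set depends on the space and is in general infinite-dimensional, while here the number of variables is two. Like those authors, we obtain linear maps by averaging derivatives. Our removal of unwanted gradients in stages is also similar in spirit to the construction of graphings with few circulations by Kun and T\'oth \cite{KT}.

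Section~\ref{sec:prelim} fixes notation and recalls Grothendieck's inequality. The results on random matrices are stated in Section~\ref{sec:main} and illustrated in Section~\ref{sec:examples}. Section~\ref{sec:banach} concerns the space of cyclic gradients, and Section~\ref{sec:proofs} contains the proofs of the theorems. Section~\ref{sec:remarks} discusses the scope of the results. The passage from bilinear functionals to random matrices is carried out in the appendix.

\section{Preliminaries}\label{sec:prelim}

By rescaling, we take $M=1$ throughout.

\begin{notation}
Let $\cP=\bC\langle x_1,\ldots,x_d\rangle$ with $x_i=x_i^*$, and let $\Psa$ be its self-adjoint part. Let $\|p\|$ be the supremum of $\|p(Y)\|$ over all $d$-tuples $Y$ of self-adjoint contractions on a Hilbert space. The completion of $\cP$ in this norm is a $C^*$-algebra $\cA$. For $d=1$ it is $C([-1,1])$.

For a finite tuple $a=(a_i)$ in any $C^*$-algebra, we write $|a|^2=\sum_ia_i^*a_i$ and $\|a\|=\||a|^2\|^{1/2}$. Thus $\|a\|$ is the norm of $a$ as a column.

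For a monomial $p$ and an element $c$, put
\begin{equation*}
\cD_i(p;c)=\sum_{p=ux_iv}vcu,
\end{equation*}
and extend linearly in $p$. Let $\cD(p;c)=(\cD_i(p;c))_{i\le d}$. The \emph{cyclic gradient} of $p$ is $\cD p=\cD(p;1)$.
\end{notation}

We have $\cD_i(p^*)=(\cD_ip)^*$ and
\begin{equation}\label{eq:leibniz}
\cD(pq)=\cD(p;q)+\cD(q;p)=\cD(qp).
\end{equation}
On matrices, the derivative of $\Tr p$ at $Y$ in the direction $H$ equals $\sum_i\Tr(\cD_ip(Y)H_i)$. Hence, for tuples $Y,Y'$ of self-adjoint contractions of the same size,
\begin{equation}\label{eq:lip}
|\Tr p(Y')-\Tr p(Y)|\le\|\cD p\|\,\|Y'-Y\|_1,
\end{equation}
where $\|H\|_1=\sum_i\Tr|H_i|$.

\subsection{Fr\'echet Representations and Grothendieck's Inequality}

By Fr\'echet's theorem \cite[Theorems~4 and~5]{DM}, the bounded bilinear functionals on $C([-1,1])$ are exactly the integrals $\iint f(x)g(y)\dd u(x,y)$ with $u$ of bounded Fr\'echet variation. The next definition therefore reduces to \eqref{eq:DM} when $d=1$.

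\begin{definition}
A bilinear functional $\rho$ on $\cP$ has a \emph{Fr\'echet representation} if there is a bounded bilinear functional $\Phi:\cA^d\times\cA^d\to\bC$ with $\rho(p,q)=\Phi(\cD p,\cD q)$ for all $p,q\in\cP$.
\end{definition}

We use the following special case of the non-commutative Grothendieck inequality \cite{Pisier78,Haagerup}.

\begin{theorem}[Pisier, Haagerup]\label{thm:GT}
If $\Phi$ is a bounded bilinear functional on a unital $C^*$-algebra, then there is a state $\psi$ such that $|\Phi(a,a)|\le2\|\Phi\|\psi(a^2)$ for all self-adjoint $a$.
\end{theorem}

\begin{corollary}\label{cor:L2}
A limiting covariance $\rho$ has a Fr\'echet representation if and only if there are a state $\psi$ on $\cA$ and a constant $C$ such that
\begin{equation}\label{eq:L2}
\rho(p,p)\le C\psi(|\cD p|^2)\quad\text{for all }p\in\Psa.
\end{equation}
\end{corollary}

\begin{proof}
Given $\Phi$, apply Theorem~\ref{thm:GT} to the $C^*$-algebra $\cA^d$ and add the $d$ components of the resulting state. Conversely, complete the self-adjoint part of $\cA^d$ to a real Hilbert space for the seminorm $\psi(|a|^2)^{1/2}$. By \eqref{eq:L2} and the Cauchy--Schwarz inequality, $\rho$ defines a bounded form on the closure of $\cD(\Psa)$. Compose this form with the orthogonal projection and complexify.
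\end{proof}

Thus the representation exists precisely when the limiting covariance satisfies a Poincar\'e inequality in $L^2$ of some state.

\section{Limiting Covariances of One and Two Random Matrices}\label{sec:main}

Since we are constructing examples, we work with strong forms of the hypotheses.
\begin{itemize}
\item[\textbf{B0.}] The limits \eqref{eq:limits} exist, and all joint cumulants of order at least three of the variables $\Tr p(X_N)$, $p\in\cP$, tend to zero.
\item[\textbf{B1.}] Almost surely, $\|X_{N,i}\|\le1$ for all $N$ and $i$.
\item[\textbf{B2.}] There is a constant $K$ such that, for all $N$ and $p\in\Psa$,
\begin{equation*}
\Var(\Tr p(X_N))\le K\|\cD p\|^2.
\end{equation*}
\end{itemize}
Assumption B0 says that $(X_N)_N$ has a second-order limit distribution. For $d=1$, B0--B2 imply A0--A2. To obtain A2, with constant $2K$, approximate the real and imaginary parts of $f$ by polynomials in $C^1([-1,1])$.

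\begin{theorem}\label{thm:two}
Let $d\ge2$ and $K>1$. There exist an ensemble $(X_N)_N$ satisfying B0, B1, and B2 with constant $K$, and polynomials $p_1,p_2,\ldots\in\Psa$, such that
\begin{itemize}
\item[$(a)$] $\sum_{j\le n}|\cD p_j|^2\le1$ in $\cA$ for every $n$;
\item[$(b)$] as $N\to\infty$, the variables $\Tr p_j(X_N)-\bE(\Tr p_j(X_N))$ converge jointly in distribution to independent standard Gaussians;
\item[$(c)$] $\rho$ has no Fr\'echet representation. More generally, there are no state $\psi$, exponent $2\le r<\infty$, and constant $C$ such that $\rho(p,p)\le C\psi(|\cD p|^r)^{2/r}$ for all $p\in\Psa$.
\end{itemize}
The first-order limit $\varphi$ can be chosen to be the law of a free semicircular family with spectra $[-1,1]$.
\end{theorem}

Parts $(a)$ and $(b)$ for $p_1$ alone already force $K\ge1$. So the whole infinite sequence costs almost nothing in the constant.

The failure cannot be detected on any subalgebra generated by one self-adjoint polynomial $q$. Indeed, $\cD(f(q))=\cD(q;f'(q))$ for every polynomial $f$, so $\|\cD(f(q))\|\le C_q\sup_{|x|\le\|q\|}|f'(x)|$. This gives the following consequence.

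\begin{corollary}
For the ensemble of Theorem~\ref{thm:two} and every $q\in\Psa$, the ensemble $(q(X_N))_N$ satisfies A0, A1, and A2. Hence $\rho$ has a representation \eqref{eq:DM} on the polynomials in $q$, although it has no Fr\'echet representation on $\cP$.
\end{corollary}

For one matrix we have the following converse to \eqref{eq:DM}.

\begin{theorem}\label{thm:one}
Let $u:[-1,1]^2\to\bR$ have bounded Fr\'echet variation, and put $\Phi(f,g)=\iint f(x)g(y)\dd u(x,y)$. The following are equivalent:
\begin{itemize}
\item[$(a)$] $\rho(f,g)=\Phi(f',g')$ is the limiting covariance of a self-adjoint ensemble satisfying A0, A1, and A2;
\item[$(b)$] $\Phi$ is symmetric and $\Phi(f,f)\ge0$ for all real $f\in C([-1,1])$;
\item[$(c)$] $\rho(f,g)=\Phi(f',g')$ is the limiting covariance of a self-adjoint ensemble satisfying B0, B1, and B2.
\end{itemize}
\end{theorem}

The ensembles in both theorems come from one general construction, given in Appendix~\ref{app:realization}.

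\begin{definition}
A functional $\xi:\Psa\to\bR$ is \emph{elementary} if $\xi(p)=\int\Tr p(Y)\dd\nu(Y)$, where $\nu$ is a finite signed measure of total mass zero on the $d$-tuples of self-adjoint contractions of some fixed finite size.
\end{definition}

\begin{proposition}\label{prop:realization}
Let $\rho$ be a symmetric bilinear functional on $\cP$. Suppose that, for each $n$, there are finitely many elementary functionals $\xi_{n,j}$ such that, for all $p\in\Psa$,
\begin{equation*}
\sum_j\xi_{n,j}(p)^2\le K_0\|\cD p\|^2
\quad\text{and}\quad
\lim_{n\to\infty}\sum_j\xi_{n,j}(p)^2=\rho(p,p).
\end{equation*}
Then, for every $K>K_0$, $\rho$ is the limiting covariance of an ensemble satisfying B0, B1, and B2 with constant $K$. Its first-order limit can be that of any convergent sequence of deterministic tuples $D_N$ of $N\times N$ self-adjoint contractions.
\end{proposition}

\section{Examples of Limiting Covariances}\label{sec:examples}

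\subsection{Example 1: Independent GUE Matrices}

Let the $X_{N,i}$ be independent GUE matrices with entries of variance $1/(4N)$. The Gaussian Poincar\'e inequality gives
\begin{equation*}
\Var(\Tr p(X_N))\le\frac1{4N}\bE\big(\Tr|\cD p(X_N)|^2\big),\qquad p\in\Psa.
\end{equation*}
In the limit, \eqref{eq:L2} holds with $\psi$ the free semicircular state on $\cA$. So the limiting covariance has a Fr\'echet representation for every $d$. Theorem~\ref{thm:two} shows that this depends on the $L^2$ form of the Poincar\'e inequality.

\subsection{Example 2: A Covariance That Is Not Given by a Measure}

Let $\Lambda$ be the set of positive squares, and define
\begin{equation*}
\Phi(f,g)=\sum_{k\in\Lambda}\int_{-1}^1f(x)\cos(\pi kx)\dd x\int_{-1}^1g(y)\cos(\pi ky)\dd y.
\end{equation*}
This functional is bounded by Bessel's inequality. By Theorem~\ref{thm:one}, $\Phi(f',g')$ is the limiting covariance of an ensemble satisfying B0--B2.

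Suppose that $\Phi(f,g)=\int f(x)g(y)\dd\nu(x,y)$ for a finite measure $\nu$, as would be the case if $u$ had bounded Vitali variation. The image of $\nu$ under $(x,y)\mapsto e^{i\pi(x-y)}$ would have $m$-th Fourier coefficient $1$ for $|m|\in\Lambda$ and $0$ otherwise. Helson \cite{Helson} proved that a Fourier--Stieltjes sequence of zeros and ones is periodic apart from finitely many terms. Hence no such $\nu$ exists.

\section{The Banach Space of Cyclic Gradients}\label{sec:banach}

From now on $d=2$, unless stated otherwise. Let $\cG$ be the closure of $\cD(\Psa)$ in $\cA^2$. It is a real Banach space, and B2 implies that $\rho$ is a bounded form on it. The existence of a Fr\'echet representation is the question of extending this form to $\cA^2$.

\begin{theorem}\label{thm:universal}
Every real Banach space with a Schauder basis is isomorphic to a complemented subspace of $\cG$.
\end{theorem}

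Every separable Banach space with the bounded approximation property is isomorphic to a complemented subspace of a space with a basis \cite{Pelczynski,JRZ}. So the theorem applies to these spaces as well.

The proof passes through dyadic martingales.

\begin{notation}
Let $\Omega=\{\pm1\}^{\mathbb N}$, with the uniform product measure, and let $\Omega_k=\{\pm1\}^k$. Functions on $\Omega_k$ are regarded as functions on $\Omega$. For $v\in\bR^{\Omega_{k-1}}$ put
\begin{equation*}
\widehat v(s)=v(s_1,\ldots,s_{k-1})\,s_k.
\end{equation*}
A \emph{dyadic system} is a sequence $h_k=\widehat w_k$, $k\ge1$, with $w_k\in\mathbb Q^{\Omega_{k-1}}$. We allow $w_k=0$. For real $f\in C(\Omega)$, let $\|f\|_\circ=\inf_{c\in\bR}\|f-c\|_\infty$.
\end{notation}

\begin{lemma}\label{lem:martingale}
Let $(e_j)$ be a basis of a real Banach space $E$, with basis constant $\kappa$, and let $0<\epsilon<1$. There are a dyadic system $(h_k)$ and indices $k_1<k_2<\cdots$, with $h_k=0$ for all other $k$, such that the linear map $\iota$ given by $\iota e_j=h_{k_j}$ satisfies
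\begin{equation*}
(1-\epsilon)\|x\|\le\|\iota x\|_\circ\le\|\iota x\|_\infty\le3\kappa\|x\|.
\end{equation*}
For the standard basis of $\ell_2$, we also have $\sum_kh_k^2\le1$.
\end{lemma}

\begin{proof}
Choose rational $\delta_j>0$ with $\sum_j\delta_j\|e_j^*\|\le\epsilon/2$, where the $e_j^*$ are the coordinate functionals. Call $(y_1,\ldots,y_j)$ \emph{good} if the functional $e_i\mapsto y_i$ has norm at most $1$ on the span of $e_1,\ldots,e_j$. Initial segments of good sequences are good.

Put $k_0=0$. Choose $k_j$ so large that there is a function $y_j(s)$ of the coordinates strictly between $k_{j-1}$ and $k_j$ whose range is $\delta_j\mathbb Z\cap[-\|e_j\|,\|e_j\|]$. Set $h_{k_j}(s)=y_j(s)s_{k_j}$ if $(y_1(s),\ldots,y_j(s))$ is good and $s_{k_i}=1$ for all $i<j$. Otherwise set $h_{k_j}(s)=0$.

For each $s$ and $n$, the vector $(h_{k_j}(s))_{j\le n}$ is either zero or of the form $(y_1,\ldots,y_{i-1},\pm y_i,0,\ldots,0)$ with $(y_1,\ldots,y_i)$ good. For $x=\sum_{j\le n}t_je_j$ we have $\|\sum_{j<i}t_je_j\pm t_ie_i\|\le3\kappa\|x\|$. This proves the upper bound and the last assertion.

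For the lower bound, take a functional of norm $1-\epsilon/2$ whose value at $x$ is $(1-\epsilon/2)\|x\|$, and round its first $n$ coordinates to the lattices $\delta_j\mathbb Z$. The result is good, and its value at $x$ is at least $(1-\epsilon)\|x\|$. It equals $(h_{k_j}(s))_{j\le n}$ for some $s$. Hence $\max\iota x\ge(1-\epsilon)\|x\|$, and the same holds for $-x$.
\end{proof}

The next proposition is the main technical step. It says that the span of any dyadic system can be placed among the cyclic gradients, with an approximate left inverse.

\begin{proposition}\label{prop:key}
Let $(h_k)$ be a dyadic system with real linear span $H$, and let $0<\epsilon\le1/3$. There are linear maps $J:H\to\Psa$ and $Q_n:\Psa\to H$, $n\ge1$, such that
\begin{itemize}
\item[$(a)$] for all $f_1,\ldots,f_r\in H$,
\begin{equation*}
\Big\|\sum_i|\cD Jf_i|^2\Big\|\le(1+3\epsilon)^2\Big\|\sum_if_i^2\Big\|_\infty;
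\end{equation*}
\item[$(b)$] each $Q_n$ has finite rank, $\xi\circ Q_n$ is elementary for every linear functional $\xi$ on $H$, and $\|Q_np\|_\circ\le(1+\epsilon)\|\cD p\|$;
\item[$(c)$] for each $p$, the sequence $Q_np$ converges uniformly to some $Qp$, and $\|QJf-f\|_\circ\le3\epsilon\|f\|_\infty$ for all $f\in H$.
\end{itemize}
\end{proposition}

\section{Proofs of Theorems \ref{thm:two}, \ref{thm:one}, and \ref{thm:universal}}\label{sec:proofs}

We need two lemmas on cyclic gradients. The first prescribes a gradient along a torus of matrix pairs. It amounts to the standard computation of the first Hochschild homology of a matrix algebra over a commutative algebra \cite[Ch.~1]{Loday}; we give a direct proof.

\begin{lemma}\label{lem:interpolation}
Let $\cO$ be the algebra of trigonometric polynomials on a torus. Let $Z_1,Z_2$ be self-adjoint elements that generate $\cB=M_n(\cO)$ as a unital algebra. Suppose that self-adjoint $a_1,a_2\in\cB$ satisfy
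\begin{equation}\label{eq:conormal}
\sum_i[a_i,Z_i]=0\quad\text{and}\quad\sum_i\Tr(a_i\,\partial_vZ_i)=0
\end{equation}
for every invariant vector field $v$ on the torus. Then there is $\ell\in\Psa$ with $\ell(Z)=0$ and $\cD\ell(Z)=(a_1,a_2)$.
\end{lemma}

\begin{proof}
Let $\mathcal I=\{\ell\in\cP:\ell(Z)=0\}$. It suffices to find $\ell\in\mathcal I$ with the required gradient, since $(\ell+\ell^*)/2$ then works too. By linear duality, we must show the following: if linear functionals $\omega_1,\omega_2$ on $\cB$ satisfy $\sum_i\omega_i(\cD_i\ell(Z))=0$ for all $\ell\in\mathcal I$, then $\sum_i\omega_i(a_i)=0$.

The algebraic dual $\cB^*$ is a $\cB$-bimodule, and hence a $\cP$-bimodule, via $(b\omega b')(c)=\omega(b'cb)$. Let $\delta:\cP\to\cB^*$ be the derivation with $\delta(x_i)=\omega_i$. Then $\delta(p)(1)=\sum_i\omega_i(\cD_ip(Z))$. For $\ell\in\mathcal I$ and $q\in\cP$ we get $\delta(\ell)(q(Z))=\delta(\ell q)(1)=0$. So $\delta$ descends to a derivation of $\cB$ with $\delta(Z_i)=\omega_i$.

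Every derivation of $M_n(\bC)$ into a unital bimodule is inner. Hence $\delta(b)=b\omega-\omega b+\delta'(b)$, where $\omega\in\cB^*$ and $\delta'$ is a derivation vanishing on $M_n(\bC)$. The inner part contributes $\omega(\sum_i[a_i,Z_i])=0$ to $\sum_i\delta(Z_i)(a_i)$.

For $f\in\cO$, the functional $\delta'(f)$ commutes with $M_n(\bC)$. It therefore has the form $\delta_0(f)\circ\Tr$, where $\delta_0:\cO\to\cO^*$ is a derivation. Writing $\cO=\bC[z_1^{\pm1},\ldots,z_r^{\pm1}]$, we have $\delta_0(f)=\sum_j(\partial f/\partial z_j)\,\delta_0(z_j)$. Consequently,
\begin{equation*}
\sum_i\delta'(Z_i)(a_i)=\sum_j\delta_0(z_j)\Big(\sum_i\Tr\Big(a_i\frac{\partial Z_i}{\partial z_j}\Big)\Big)=0.\qedhere
\end{equation*}
\end{proof}

Lemma~\ref{lem:interpolation} gives no control of $\cD\ell$ away from the torus. The second lemma supplies that control. Its final convexity argument is familiar from the construction of quasicentral approximate units \cite{Arveson}. For $t\in\bR^r$ and $a\in\cA^2$, we write $t\otimes a=(t_1a,\ldots,t_ra)\in\cA^{2r}$.

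\begin{lemma}\label{lem:localization}
Let $\pi$ be a unital $*$-homomorphism from $\cA$ to a $C^*$-algebra, and let $\ell\in\Psa$ satisfy $\pi(\ell)=0$. Let $\mathcal K\subset\cA^{2r}\times\bR^r$ be compact and let $\delta>0$. Then there is $p\in\Psa$ such that $\|\pi(\cD p-\cD\ell)\|\le\delta$ and, for all $(y,t)\in\mathcal K$,
\begin{equation}\label{eq:localization}
\|y+t\otimes\cD p\|\le\max\big\{\|y\|,\|\pi(y+t\otimes\cD\ell)\|\big\}+\delta.
\end{equation}
\end{lemma}

\begin{proof}
Write $\cA^{**}=(\ker\pi)^{**}\oplus\pi(\cA)^{**}$, and let $z$ be the central projection onto the second summand. We first show that $z\cD\ell$ lies in the weak$^*$ closure $\overline{\cG}$ of $\cG$.

Let $c\in\Psa$ and let $\phi$ be a real polynomial. By \eqref{eq:leibniz}, the cyclic gradient of $(\phi(\ell)c+c\phi(\ell))/2$ is
\begin{equation}\label{eq:chain}
\cD\Big(\ell;\frac1{2\pi i}\oint\phi(\zeta)(\zeta-\ell)^{-1}c\,(\zeta-\ell)^{-1}\dd\zeta\Big)+\cD(c;\phi(\ell)),
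\end{equation}
where the contour surrounds $[-\|\ell\|,\|\ell\|]$. By Runge's theorem, \eqref{eq:chain} still belongs to $\cG$ for $\phi(x)=x/(1+\tau^2x^2)$ with $\tau>0$. For this $\phi$ we have $\|\phi(\ell)\|\le1/(2\tau)$, and the first term of \eqref{eq:chain} equals
\begin{equation*}
\tfrac12\cD(\ell;r_\tau cr_\tau+r_\tau^*cr_\tau^*),\qquad r_\tau=(1-i\tau\ell)^{-1}.
\end{equation*}
As $\tau\to\infty$, the contractions $r_\tau$ and $r_\tau^*$ converge strongly to the kernel projection $\chi\in\cA^{**}$ of $\ell$. Thus $\cD(\ell;\chi c\chi)\in\overline{\cG}$. By weak$^*$ continuity, this holds for all self-adjoint $c\in\cA^{**}$. Take $c=z$. Since $z\ell=0$, we have $\chi z\chi=z$, and therefore $z\cD\ell=\cD(\ell;z)\in\overline{\cG}$.

We may assume that $\mathcal K$ contains $(0,(1,0,\ldots,0))$. At this point \eqref{eq:localization} bounds $\|\cD p\|$ in advance. So, after halving $\delta$, it suffices to treat a sufficiently fine finite subset $\mathcal K_0$ of $\mathcal K$ containing that point.

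Consider the affine map that sends $a\in\cA^2$ to the list consisting of $\pi(a-\cD\ell)/\delta$ and the elements $y+t\otimes a$, $(y,t)\in\mathcal K_0$, each divided by the right side of \eqref{eq:localization}. Give the target the maximum norm. Since $z$ is central,
\begin{equation*}
\|y+t\otimes z\cD\ell\|=\max\big\{\|(1-z)y\|,\|\pi(y+t\otimes\cD\ell)\|\big\}.
\end{equation*}
So the bidual extension of our map sends $z\cD\ell$ to a point of norm less than $1$. This point lies in the weak$^*$ closure of the image of $\cD(\Psa)$, which is convex. That image must meet the open unit ball, since otherwise the Hahn--Banach theorem would separate the two. This gives $p$.
\end{proof}

To prove Proposition~\ref{prop:key}, we attach an angle to each node of the binary tree and let the second matrix move on a small circle as that angle varies. A gradient integrates to zero along closed loops. Averaging over a subtorus therefore imposes linear relations on it, and we choose the subtori so that only the $h_k$ survive. The two lemmas show that the $h_k$ do survive.

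\begin{proof}[\bf Proof of Proposition~\ref{prop:key}]
We use positive parameters satisfying
\begin{equation}\label{eq:scales}
\lambda_0=\tfrac12,\qquad\lambda_{k+1}\le\epsilon4^{-k}\lambda_k,\qquad\eta_k=\epsilon8^{-k-1}\lambda_k\qquad(k\ge0).
\end{equation}
They will be fixed in Step~4. For any such choice,
\begin{equation}\label{eq:tails}
\sum_{j>k}\lambda_j\le\tfrac32\lambda_{k+1}\le\tfrac12\lambda_k
\quad\text{and}\quad
\sum_{j>k}\eta_j\le\epsilon4^{-k}\eta_k.
\end{equation}

\smallskip\noindent\emph{Step 1: The matrices.}
Since $w_k$ is rational, the image of its orthogonal complement $w_k^\perp\subset\bR^{\Omega_{k-1}}$ in $(\bR/2\pi\mathbb Z)^{\Omega_{k-1}}$ is a torus. Let $\Theta_n$ be the product of these tori over $1\le k\le n$, with Haar probability measure $\mathrm d\theta$. A point of $\Theta_n$ assigns an angle $\theta_s$ to each word $s$ of length less than $n$.

Let
\begin{equation*}
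\sigma(\theta)=\begin{pmatrix}\cos\theta&\sin\theta\\ \sin\theta&-\cos\theta\end{pmatrix}.
\end{equation*}
This matrix and its derivatives are real symmetric, traceless involutions. Starting from $P_\emptyset=1$, define
\begin{equation*}
P_{s\pm}=P_s\otimes\tfrac12(1\pm\sigma'(\theta_s))
\quad\text{and}\quad
W_k=\sum_{s\in\Omega_{k-1}}P_s\otimes\sigma(\theta_s).
\end{equation*}
The $P_s$, $s\in\Omega_k$, are mutually orthogonal real projections of rank one in $M_2^{\otimes k}$, with sum $1$. We identify a matrix $c$ with $c\otimes1$ when tensor factors are added on the right. Writing $c^{(k)}$ for $c$ placed in the $k$-th factor, put
\begin{equation*}
A_n=\sum_{k=1}^n\lambda_k\sigma(0)^{(k)},\quad
C_n=\sum_{k=1}^n\lambda_k\sigma(\pi/2)^{(k)},\quad
B_n=\sum_{k=1}^n\eta_kW_k.
\end{equation*}
Our pair of matrices, of size $2^{n+1}$, is
\begin{equation*}
Z_{n,1}=\begin{pmatrix}C_n-\frac12&0\\0&A_n+\frac12\end{pmatrix},\qquad
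Z_{n,2}=\begin{pmatrix}0&\eta_0\\ \eta_0&B_n\end{pmatrix}.
\end{equation*}
Only $Z_{n,2}$ depends on $\theta$. We have $\|Z_{n,1}\|\le3/4$, $\|Z_{n,2}\|\le1/2$, and
\begin{equation}\label{eq:close}
\|Z_{m,i}-Z_{n,i}\|\le2\lambda_{n+1}\qquad(m>n).
\end{equation}
Let $\pi_n:\cA\to C(\Theta_n,M_{2^{n+1}})$ be evaluation at this pair.

We claim that $\pi_n(\cP)$ is the algebra of all matrices of trigonometric polynomials on $\Theta_n$. The two block projections are polynomials in $Z_{n,1}$. Together with $Z_{n,2}$ they produce the $2\times2$ block matrix units. It therefore suffices to consider the algebra generated by $A_n$, $C_n$, and $B_n$.

By \eqref{eq:tails}, $A_n$ and $C_n$ have simple spectrum. So they generate all the $\sigma(0)^{(k)}$ and $\sigma(\pi/2)^{(k)}$, and hence all constant matrices. The algebra then contains the entries of $B_n$ as scalar functions. Taking partial traces over the last factors gives the entries of each $W_k$. Finally, $\sigma(\theta_s)=(\Tr\otimes\mathrm{id})(P_sW_k)$ for $s\in\Omega_{k-1}$. By induction on $k$ we obtain all $\cos\theta_s$ and $\sin\theta_s$, which proves the claim.

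\smallskip\noindent\emph{Step 2: The first condition in \eqref{eq:conormal}.}
For a real function $f$ on $\Omega_n$, let
\begin{equation*}
b(f)=\diag\Big(0,\sum_{s\in\Omega_n}f(s)P_s\Big).
\end{equation*}
This is consistent with increasing $n$, and $\|b(f)\|=\|f\|$ for tuples $f$. Write $Z_{n,2}=\sum_{k=0}^n\eta_kV_k$, where $V_0=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$ and $V_k=\diag(0,W_k)$ for $k\ge1$.

For $0\le k\le n$, let $\mathcal E_k$ consist of $\diag(1,0)$ and the $2^k$ projections $\diag(0,e)$, where $e$ is a diagonal matrix unit of $M_2^{\otimes k}$. These are spectral projections of $Z_{n,1}$ with sum $1$. By \eqref{eq:tails}, the corresponding parts of the spectrum lie in intervals at mutual distance at least $\lambda_k$.

We have $\Pi[b(f),V_k]\Pi=0$ for every $\Pi\in\mathcal E_k$. For $k=0$ this is immediate. For $k\ge1$, write the lower block of $b(f)$ as $\sum_{s\in\Omega_k}P_s\otimes F_s$. Its commutator with $W_k$ is $\sum_s[P_s,W_k]\otimes F_s$. Each $[P_s,W_k]$ is real and antisymmetric, and so has zero diagonal.

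Now define
\begin{equation}\label{eq:an}
a_n(f)=\sum_{k=0}^n\eta_k\sum_{\substack{\Pi,\Pi'\in\mathcal E_k\\ \Pi\ne\Pi'}}
\pm\int_0^\infty e^{\mp\tau Z_{n,1}}\,\Pi[b(f),V_k]\Pi'\,e^{\pm\tau Z_{n,1}}\dd\tau,
\end{equation}
with the upper signs when the interval of $\Pi$ lies to the right of that of $\Pi'$. In an eigenbasis of $Z_{n,1}$, each signed integral divides the matrix entries by the differences of the eigenvalues. Hence $a_n(f)$ is self-adjoint, its entries are trigonometric polynomials, and
\begin{equation}\label{eq:first}
[a_n(f),Z_{n,1}]+[b(f),Z_{n,2}]=0.
\end{equation}

The inner sum in \eqref{eq:an} has at most $2\cdot4^k$ terms, and
\begin{equation*}
\|e^{\mp\tau Z_{n,1}}\Pi\|\,\|\Pi'e^{\pm\tau Z_{n,1}}\|\le e^{-\tau\lambda_k}.
\end{equation*}
Multiplying every entry of a column by $L$ on the left and $L'$ on the right multiplies its norm by at most $\|L\|\|L'\|$. So, for tuples $f$,
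\begin{equation*}
\|a_n(f)\|\le\sum_{k\ge0}4^{k+1}\frac{\eta_k}{\lambda_k}\|f\|=\epsilon\|f\|.
\end{equation*}
With $\gamma_n(f)=(a_n(f),b(f))$, we obtain
\begin{equation}\label{eq:gamma}
\|\gamma_n(f)\|\le(1+\epsilon)\|f\|.
\end{equation}

We also need a continuity property. Fix $f$ on $\Omega_n$ and fix $\lambda_0,\ldots,\lambda_n$. Since $b(f)$ commutes with $V_k$ for $k>n$, only the terms with $k\le n$ contribute to $a_m(f)$ when $m>n$. By \eqref{eq:close} and dominated convergence,
\begin{equation}\label{eq:continuity}
\sup_{m>n}\|\gamma_m(f)-\gamma_n(f)\|\to0\quad\text{as }\lambda_{n+1}\to0,
\end{equation}
uniformly over the later parameters allowed by \eqref{eq:scales}.

\smallskip\noindent\emph{Step 3: The second condition in \eqref{eq:conormal}.}
Let $v=(v_s)$ be an invariant vector field on $\Theta_n$. The lower block of $b(h_n)$ is
\begin{equation*}
\sum_{s\in\Omega_{n-1}}w_n(s)\,P_s\otimes\sigma'(\theta_s).
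\end{equation*}
Its partial trace over the last factor vanishes, so it is orthogonal to $\partial_vW_k$ for $k<n$. Moreover,
\begin{equation*}
\partial_vW_n=\sum_{s\in\Omega_{n-1}}\big(\partial_vP_s\otimes\sigma(\theta_s)+v_sP_s\otimes\sigma'(\theta_s)\big).
\end{equation*}
Differentiating the relations $P_{s'}P_sP_{s'}=\delta_{ss'}P_s$ shows that $P_{s'}(\partial_vP_s)P_{s'}=0$ for all $s,s'\in\Omega_{n-1}$. Therefore
\begin{equation*}
\Tr(b(h_n)\,\partial_vZ_{n,2})=2\eta_n\sum_{s\in\Omega_{n-1}}v_sw_n(s)=0.
\end{equation*}
Since $\partial_vZ_{n,1}=0$, this identity, \eqref{eq:first}, and Step~1 allow us to apply Lemma~\ref{lem:interpolation}. We obtain $\ell_n\in\Psa$ with
\begin{equation}\label{eq:ell}
\pi_n(\ell_n)=0\quad\text{and}\quad\pi_n(\cD\ell_n)=\gamma_n(h_n).
\end{equation}

\smallskip\noindent\emph{Step 4: The map $J$.}
Put $\lambda_1=\epsilon\lambda_0$. We choose $Jh_1,\lambda_2,Jh_2,\lambda_3,\ldots$ in this order. At stage $n$ we arrange that, whatever the later parameters are,
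\begin{equation}\label{eq:approx}
\|\pi_m(\cD Jh_n)-\gamma_m(h_n)\|\le\epsilon2^{-n}\|h_n\|_\infty\qquad(m\ge n).
\end{equation}
We also arrange that, for all tuples $f$ in $H_n=\operatorname{span}(h_1,\ldots,h_n)$,
\begin{equation}\label{eq:induction}
\|\cD Jf\|\le\beta_n\|f\|,\qquad\beta_n=1+3\epsilon-\epsilon2^{-n}.
\end{equation}
The latter is trivial for $H_0=\{0\}$. If $h_n=0$, put $Jh_n=0$ and take any $\lambda_{n+1}$ allowed by \eqref{eq:scales}.

Suppose that $h_n\ne0$. Both sides of \eqref{eq:induction} are unchanged when a real orthogonal matrix is applied to the tuple. Since $\dim H_n\le n$, it suffices to consider tuples of length $n$ with $\|f\|\le1$. These form a compact set.

Write such a tuple as $f=\sum_{k\le n}t_kh_k$, with $t_k\in\bR^n$ and $t_k=0$ when $h_k=0$. Each vector $t_kh_k(s)$ is half the difference of two averages of $f$, so $|t_k|\,\|h_k\|_\infty\le1$. The tuple $f-t_nh_n$ is the average of $f$ over $s_n$, so it has norm at most $1$. Hence $y=\cD J(f-t_nh_n)$ satisfies $\|y\|\le\beta_{n-1}$. By \eqref{eq:ell},
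\begin{equation*}
\pi_n(y+t_n\otimes\cD\ell_n)=\gamma_n(f)+\sum_{k<n}t_k\otimes\big(\pi_n(\cD Jh_k)-\gamma_n(h_k)\big).
\end{equation*}
By \eqref{eq:gamma} and the earlier cases of \eqref{eq:approx}, this has norm at most $1+2\epsilon\le\beta_{n-1}$.

Apply Lemma~\ref{lem:localization} to $\pi_n$, $\ell_n$, and the compact set of these pairs $(y,t_n)$, with $\delta=\epsilon2^{-n-1}\min\{1,\|h_n\|_\infty\}$. Let $Jh_n$ be the resulting polynomial. Then \eqref{eq:induction} holds, and \eqref{eq:approx} holds for $m=n$ with half the stated bound. Since $Jh_n$ is now a fixed polynomial, \eqref{eq:close} and \eqref{eq:continuity} give \eqref{eq:approx} for all $m>n$ once $\lambda_{n+1}$ is small enough. This completes the induction and proves $(a)$.

\smallskip\noindent\emph{Step 5: The maps $Q_n$.}
Let $g_n$ be a smooth probability density on the self-adjoint matrices $Y$ of size $2^{n+1}$, supported in $\|Y\|\le2^{-n}$. For $p\in\Psa$ and $s\in\Omega_n$, define
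\begin{equation*}
(F_np)(s)=\int_{\Theta_n}\int\Tr\big(\cD_2p(Z_{n,1},Z_{n,2}+Y)\diag(0,P_s)\big)\,g_n(Y)\dd Y\dd\theta.
\end{equation*}
Since $P_s$ has rank one, $\|F_np\|_\infty\le\|\cD p\|$. The trace in the integrand is a directional derivative in $Y$ of $\Tr p(Z_{n,1},Z_{n,2}+Y)$. Integrating by parts in $Y$ shows that every linear combination of the functionals $p\mapsto(F_np)(s)$ is elementary.

Let $k\le n$ and $v\in w_k^\perp$, regarded as an invariant vector field on $\Theta_n$. Then $\partial_vV_j=0$ for $j<k$, and $\partial_vV_k=b(\widehat v)$. For $j>k$ we can write
\begin{equation*}
W_j=\sum_{s\in\Omega_{k-1}}\sum_\pm P_s\otimes\tfrac12(1\pm\sigma'(\theta_s))\otimes L_{s\pm},
\end{equation*}
where the $L_{s\pm}$ are contractions that depend only on the angles of longer words. Hence $\|\partial_vW_j\|\le\|v\|_\infty$.

The integral of $\partial_v\Tr p(Z_{n,1},Z_{n,2}+Y)$ over $\Theta_n$ vanishes. Divide this identity by $2^n\eta_k$, average over $Y$, and use \eqref{eq:tails}. We get
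\begin{equation}\label{eq:relation}
\Big|\int_\Omega(F_np)\,\widehat v\,\Big|\le\epsilon4^{-k}\|v\|_\infty\|\cD p\|.
\end{equation}
For $k>n$ the left side is zero, so \eqref{eq:relation} holds for all $k$.

Let $R_k$ be the orthogonal projection of $L^2(\Omega)$ onto $\{\widehat v:v\in w_k^\perp\}$. Take $\widehat v=R_kF_np$ in \eqref{eq:relation}. The left side is then $\int_\Omega\widehat v^{\,2}\ge2^{-k}\|v\|_\infty^2$, so
\begin{equation}\label{eq:Rk}
\|R_kF_np\|_\infty\le\epsilon2^{-k}\|\cD p\|.
\end{equation}
Define
\begin{equation*}
Q_np=F_np-\int_\Omega F_np-\sum_{k\ge1}R_kF_np.
\end{equation*}
This is the orthogonal projection of $F_np$ onto $H_n$. By \eqref{eq:Rk},
\begin{equation}\label{eq:QF}
\|Q_np-F_np\|_\circ\le\epsilon\|\cD p\|,
\end{equation}
and $(b)$ follows.

Every tensor factor of $P_s$ has trace one. So \eqref{eq:close} gives
\begin{equation*}
\|F_mp-F_np\|_\infty\le C_p(\lambda_{n+1}+2^{-n})\qquad(m>n),
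\end{equation*}
and $F_np$ converges uniformly to some $Fp$. Each $R_k$ is continuous on $C(\Omega)$. By \eqref{eq:Rk} and dominated convergence, $Q_np$ converges uniformly as well.

Finally, \eqref{eq:approx} gives $\|FJh_k-h_k\|_\infty\le\epsilon2^{-k}\|h_k\|_\infty$. For $f=\sum_kt_kh_k$ we have $|t_k|\,\|h_k\|_\infty\le\|f\|_\infty$, and so $\|FJf-f\|_\infty\le\epsilon\|f\|_\infty$. Together with \eqref{eq:QF} and $(a)$, this yields
\begin{equation*}
\|QJf-f\|_\circ\le\big(\epsilon(1+3\epsilon)+\epsilon\big)\|f\|_\infty\le3\epsilon\|f\|_\infty.\qedhere
\end{equation*}
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:universal}]
Let $E$ have a basis with constant $\kappa$. Apply Lemma~\ref{lem:martingale} and then Proposition~\ref{prop:key}, with the same $\epsilon$. The range $\iota(E)$ is the uniform closure of $H$. The maps $x\mapsto\cD J\iota x$ and $\cD p\mapsto\iota^{-1}Qp$ extend to bounded operators $E\to\cG$ and $\cG\to E$. Their composition $U:E\to E$ satisfies $\|U-1\|\le9\kappa\epsilon/(1-\epsilon)$. For small $\epsilon$ it is invertible, so $E$ is isomorphic to a complemented subspace of $\cG$.
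\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:two}]
First let $d=2$, and take $E=\ell_2$ and $\epsilon<1/4$ in the previous proof. Now $\sum_kh_k^2\le1$, so $\|\iota x\|_\infty\le\|x\|$ and $\|U-1\|\le3\epsilon/(1-\epsilon)$. Define
\begin{equation*}
p_j=\frac{J\iota e_j}{1+3\epsilon}\quad\text{and}\quad T_n=(1+3\epsilon)\,U^{-1}\iota^{-1}Q_n.
\end{equation*}
Part $(a)$ follows from Proposition~\ref{prop:key}$(a)$. By the other parts of that proposition, the maps $T_n:\Psa\to\ell_2$ have finite rank, converge pointwise to a map $T$ with $Tp_j=e_j$, and satisfy
\begin{equation*}
\|T_np\|\le\frac{(1+3\epsilon)(1+\epsilon)}{1-4\epsilon}\|\cD p\|.
\end{equation*}
Choose $\epsilon$ so that the square of this constant is less than $K$. The coordinates of $T_n$ in an orthonormal basis of its range are elementary.

For $d>2$, precompose $T_n$ with the substitution $x_3=\cdots=x_d=0$. This does not increase $\|\cD p\|$, and the coordinates remain elementary.

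Proposition~\ref{prop:realization} now gives an ensemble satisfying B0--B2, with $\rho(p,q)=\langle Tp,Tq\rangle$ on $\Psa$. For $D_N$ we may take a typical realization of independent GUE matrices, each divided by its norm. This makes the first-order limit free semicircular.

Since $\rho(p_i,p_j)=\delta_{ij}$, assumption B0 implies $(b)$. If $\psi$ is a state and $r\ge2$, then $(a)$ gives
\begin{equation*}
\sum_j\psi(|\cD p_j|^r)\le\sum_j\psi(|\cD p_j|^2)\le1.
\end{equation*}
So $\psi(|\cD p_j|^r)\to0$ while $\rho(p_j,p_j)=1$. In view of Corollary~\ref{cor:L2}, this proves $(c)$.
\end{proof}

\begin{proof}[\bf Proof of Theorem~\ref{thm:one}]
Here $d=1$. We have already seen that $(c)$ implies $(a)$. Covariances of real random variables are symmetric and positive semidefinite, and the polynomials are dense in $C([-1,1])$. So $(a)$ implies $(b)$.

Assume $(b)$. Divide $[-1,1]$ into $n$ equal intervals $[t_{j-1},t_j]$. Choose a continuous partition of unity $(\phi_j)$ with $\phi_j$ supported within distance $1/n$ of the $j$-th interval. For a real polynomial $f$, put
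\begin{equation*}
I_nf=\sum_{j=1}^n\frac{f(t_j)-f(t_{j-1})}{t_j-t_{j-1}}\,\phi_j.
\end{equation*}
On $[-1,1]$ we have $\|I_nf\|\le\|f'\|$ and $I_nf\to f'$ uniformly. The quantity $\Phi(I_nf,I_nf)$ is a positive semidefinite quadratic form in the differences $f(t_j)-f(t_{j-1})$. It is therefore a finite sum of squares of elementary functionals. It is at most $\|\Phi\|\,\|f'\|^2$ and converges to $\Phi(f',f')$. Proposition~\ref{prop:realization} gives $(c)$.
\end{proof}

\section{Summary and Concluding Remarks}\label{sec:remarks}

For one matrix, the representation of Diaz and Mingo, together with symmetry and positivity, describes exactly the covariances allowed by their hypotheses (Theorem~\ref{thm:one}). For two or more matrices, B0--B2 imply neither a Fr\'echet representation nor a limiting Poincar\'e inequality with any finite exponent (Theorem~\ref{thm:two}). The natural domain of the covariance is then a Banach space that contains a complemented copy of every space with a basis (Theorem~\ref{thm:universal}).

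Enlarging the spectral bound by a prescribed factor does not restore the representation. Lemma~\ref{lem:localization} and Step~4 apply without change to the universal $C^*$-algebra of self-adjoint pairs of norm at most $R$, for any given $R\ge1$. So Theorem~\ref{thm:two}$(a)$ can be arranged to hold in that algebra, with an ensemble that depends on $R$.

Our ensembles are not classical ones. Their fluctuations are carried by a diagonal block of size $o(N)$, and we do not claim that operator norms of polynomials converge to those of the first-order limit. This suggests a first question.

\medskip
\noindent{\bf Q1.} Suppose that $(X_N)_N$ satisfies B0--B2 and converges strongly to a free semicircular family. Must $\rho$ have a Fr\'echet representation?
\medskip

Proposition~\ref{prop:realization} applies to forms that can be approximated by elementary ones with a uniform bound. For $d=1$ this covers every possible covariance. We do not know whether the same is true in general.

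\medskip
\noindent{\bf Q2.} For $d=2$, is every bounded, symmetric, positive semidefinite form on $\cG$ the limiting covariance of an ensemble satisfying B0--B2?

\appendix
\section{Proof of Proposition~\ref{prop:realization}}\label{app:realization}

Choose $\delta_n>0$ with $\delta_n\to0$ and $\sqrt{K_0}+2\delta_n\le\sqrt K$. Fix $n$, and move the measures defining the $\xi_{n,j}$ to sufficiently fine finite nets. By \eqref{eq:lip}, the resulting functionals $\xi_j$ satisfy
\begin{equation*}
\sum_j(\xi_j(p)-\xi_{n,j}(p))^2\le\delta_n^2\|\cD p\|^2.
\end{equation*}
Since the measures have total mass zero, we can write
\begin{equation*}
\xi_j(p)=\sum_\alpha c_{j\alpha}\Delta_\alpha(p),\qquad\Delta_\alpha(p)=\Tr p(Y'_\alpha)-\Tr p(Y_\alpha).
\end{equation*}
Here the sum is finite, and $Y_\alpha,Y_\alpha'$ are tuples of self-adjoint contractions of equal size. Subdividing each segment $[Y_\alpha,Y_\alpha']$ into many equal pieces, we may assume that $\sum_\alpha\|Y'_\alpha-Y_\alpha\|_1^2\le\delta_n^2$. Then
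\begin{equation}\label{eq:small}
\sum_\alpha\Delta_\alpha(p)^2\le\delta_n^2\|\cD p\|^2.
\end{equation}

Let the variables $\zeta_j$ be independent, each equal to $n^{-1/2}$ times a sum of $n$ independent uniform signs. Let the $U_\alpha$ be uniform on $[0,1]$, independent of each other and of the $\zeta_j$. Put
\begin{equation*}
c_\alpha=\sum_j\zeta_jc_{j\alpha}\quad\text{and}\quad m_\alpha=\lfloor c_\alpha+U_\alpha\rfloor.
\end{equation*}
Given $(\zeta_j)$, the variables $m_\alpha-c_\alpha$ are independent, centered, and bounded by $1$.

Choose an integer $L$ that bounds all possible values of $|m_\alpha|$. Let $Y^{(n)}$ be the direct sum, over $\alpha$, of $L-m_\alpha$ copies of $Y_\alpha$ and $L+m_\alpha$ copies of $Y'_\alpha$. Its size $N_n$ is deterministic. For $p\in\Psa$,
\begin{equation}\label{eq:split}
\Tr p(Y^{(n)})-\bE(\Tr p(Y^{(n)}))=\sum_j\zeta_j\xi_j(p)+\sum_\alpha(m_\alpha-c_\alpha)\Delta_\alpha(p).
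\end{equation}
The first sum has $L^2$ norm at most $(\sqrt{K_0}+\delta_n)\|\cD p\|$. By \eqref{eq:small}, the second has $L^2$ norm at most $\delta_n\|\cD p\|$. Hence $\Var(\Tr p(Y^{(n)}))\le K\|\cD p\|^2$.

Now let $n\to\infty$ with $p$ fixed. By \eqref{eq:small} and Hoeffding's inequality, the second sum in \eqref{eq:split} tends to zero in every $L^r$ with $r<\infty$. The variance of the first sum tends to $\rho(p,p)$. For $r\ge3$, its $r$-th cumulant is bounded in absolute value by
\begin{equation*}
C_r\,n^{1-r/2}\Big(\sum_j\xi_j(p)^2\Big)^{r/2},
\end{equation*}
which tends to zero. So the variance of $\Tr p(Y^{(n)})$ tends to $\rho(p,p)$, and its higher cumulants tend to zero. By polarization and multilinearity, the corresponding statements hold for joint cumulants of arbitrary polynomials.

Finally, let $n=n(N)\to\infty$ so slowly that $N_n=o(N)$, and put $X_N=Y^{(n)}\oplus D_{N-N_n}$. For the finitely many $N$ at which this is not defined, put $X_N=D_N$. The deterministic block does not affect cumulants of order two or more, and it determines the first-order limit. \qed

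\end{document}
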